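# Tight Sensitivity Bounds for Robust Mean Estimation: A Logarithm Is Necessary, and Efficiency Costs More

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust estimator stays close to the true parameter when part of its input is corrupted. A finer requirement, low *empirical sensitivity*, is that it stays close to its own output on the clean input. For the mean of a $d$-dimensional Gaussian, with a fraction $\eta$ of $n$ points modified, Iverson, Kamath, Mouzakis and Smith proved that every estimator with optimal error has sensitivity $\Omega(\eta+\sqrt{\eta d/n})$, and matched this up to logarithmic factors. *What is the exact rate, and can it be reached efficiently?* We prove that: *(i)* the optimal sensitivity is
$$\Theta\Big(\sqrt{\eta d/n}+\eta\sqrt{\min\{d,\ \ln(e+d/(n\eta^2))\}}\Big),$$
so the earlier lower bound is not tight; and *(ii)* under the bipartite planted clique conjecture, polynomial-time estimators pay an additional $\tilde\Theta(\min\{\eta d^{1/4},\sqrt\eta\,(d/n)^{1/4}\})$. The second result rests on a reduction showing that any accurate estimator with low sensitivity can be used to recover the empirical mean of the clean data.

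## 1. Introduction

Robust statistics usually measures the damage done by corrupted data through the distance to the true parameter. For a Gaussian mean, the best possible distance is of order $\eta+\sqrt{d/n}$ (Chen et al., 2018; Diakonikolas & Kane, 2023). When $\eta\ll\sqrt{d/n}$, this guarantee still allows a few records to move the estimate by its whole sampling error.

Iverson et al. (2026) introduced empirical sensitivity to measure this movement. They identified two obstructions, one from the mean of the estimator and one from its variance, which together give $\Omega(\eta+\sqrt{\eta d/n})$. Their upper bound loses logarithmic factors. It uses estimators that recover the *empirical* mean of the clean sample.

An insensitive estimator is under no obligation to track the empirical mean. In one dimension, the median does not, and it pays no logarithm. One might therefore hope that this freedom removes the logarithm in every dimension, and also avoids the computational difficulty of recovering the empirical mean (Chen et al., 2026). We show that the first hope fails, and that the second fails under a planted clique assumption.

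**Summary of our contributions.** (1) We determine the optimal empirical sensitivity up to constant factors, for all $n$, $d$ and $1/n\le\eta\le1/8$ (Section 3.1). (2) We bound the sensitivity attainable in polynomial time (Section 3.2). (3) We reduce recovery of the empirical mean to insensitive estimation, and deduce that the polynomial-time bound is conditionally optimal up to logarithms (Section 4). Table 1 displays the resulting regimes.

| Modified points $k=\eta n$ | All estimators | Polynomial time |
|---|---|---|
| $k\le\sqrt d$ | $\Theta(\sqrt{\eta d/n})$ | $\tilde\Theta(\sqrt{\eta d/n})$ |
| $\sqrt d\le k\le\sqrt n$ | $\Theta(\sqrt{\eta d/n}+\eta\sqrt{\ln n})$ | $\tilde\Theta(\eta d^{1/4})$ |
| $\sqrt n\le k\le\sqrt{nd}$ | $\Theta(\eta\sqrt{\ln(e+nd/k^2)})$ | $\tilde\Theta(\sqrt\eta\,(d/n)^{1/4})$ |
| $k\ge\sqrt{nd}$ | $\Theta(\eta)$ | $\tilde\Theta(\eta)$ |

*Table 1. Optimal sensitivity at error $O(\sqrt{d/n})$, shown for $n^{\Omega(1)}\le d\le\sqrt n$ and $\eta$ below a small constant. A tilde hides powers of $\ln n$. The two middle lower bounds in the last column use Assumption 4.2.*

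## 2. Preliminaries

**Problem setting.** A clean sample is a matrix $X\in\mathbb R^{n\times d}$ with independent rows $X_i\sim N(\mu,I_d)$, where $\mu\in\mathbb R^d$ is unknown. Its empirical mean is $\bar X$. For $w\in\mathbb R^d$, the matrix $X+w$ has rows $X_i+w$. The error of an estimator $f$ is
$$\operatorname{err}(f)=\sup_\mu\big(\mathbb E_\mu\|f(X)-\mu\|^2\big)^{1/2}.$$
For $A\ge1$, we call $f$ *$A$-accurate* if $\operatorname{err}(f)\le A\sqrt{d/n}$.

**Threat model.** Fix an integer $1\le k\le n/8$, and let $\eta=k/n$. We write $Y\sim_kX$ if $Y$ differs from $X$ in at most $k$ rows. The new rows are arbitrary.

**Definition 2.1.** The empirical sensitivity of $f$ at $X$, and its worst-case expectation, are
$$S_k(f,X)=\sup_{Y\sim_kX}\|f(Y)-f(X)\|,\qquad \operatorname{sen}_k(f)=\sup_\mu\mathbb E_\mu S_k(f,X).$$

Estimators are Borel, which makes $S_k$ universally measurable. A randomized estimator uses the same coins on $X$ and $Y$, and expectations include these coins. Appendix B.3 treats the high-probability formulation.

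**Notation.** We use $C$ for absolute constants and $\lesssim$ for inequality up to such a constant. A subscript $A$ allows dependence on $A$. Throughout,
$$K=\frac{nd}{k^2},\qquad \Lambda=\min\{d,\ln(e+K)\},$$
$$\Psi=\sqrt{\eta d/n}+\eta\sqrt\Lambda,\qquad \Gamma=\min\{\eta d^{1/4},\ \sqrt\eta\,(d/n)^{1/4}\}.$$
Algorithms may be randomized, compute with real numbers, and sample Gaussians exactly.

## 3. (In)sensitivity of Mean Estimators

### 3.1. The Case of Unrestricted Estimators

**Upper bounds.** For $y\in\mathbb R^n$, let $\operatorname{tm}_m(y)$ be the average of the entries left after deleting the $m$ largest and the $m$ smallest. Define
$$f_m(Y)\in\arg\min_{\theta\in\mathbb R^d}\ \sup_{\|v\|=1}\big|\operatorname{tm}_m(Yv)-\langle\theta,v\rangle\big|,$$
taking the minimizer of least norm. Let $f_{\rm cw}$ apply $\operatorname{tm}_{\lfloor n/4\rfloor}$ to each coordinate.

**Theorem 3.1.** *Let $f=f_{\rm cw}$ if $d\le\ln(e+K)$. Otherwise let $f=f_m$, with*
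$$m=\min\big\{\lfloor n/4\rfloor,\ \max\{2k,\lceil k^2/d\rceil\}\big\}.$$
*Then $f$ is $C$-accurate, and $(\mathbb E_\mu S_k(f,X)^2)^{1/2}\le C\Psi$ for every $\mu$.*

*Proof sketch.* Changing $k$ points moves a trimmed mean by about $\eta\sqrt{\ln(en/m)}$. On clean data, the two deleted tails cancel up to $\sqrt{md}/n$, uniformly over directions. We can thus afford to trim $k^2/d$ points, which may be far more than the adversary controls. Appendix B.1 gives the proof. ∎

**Lower bounds.** The next theorem shows that every term of this rate is needed.

**Theorem 3.2.** *For every $A\ge1$ there is $c_A>0$ such that every $A$-accurate estimator satisfies $\operatorname{sen}_k(f)\ge c_A\Psi$.*

*Proof sketch.* The new term comes from two attacks.

*(i)* When $K$ exceeds a fixed power of $d$, the average effect of inserting $k$ points is nearly additive. Accuracy forces the influence function to have norm of order $\sqrt d$ with constant probability. Some projection of it is therefore at least of order $\sqrt\Lambda$ on a set of mass $e^{-O(\Lambda)}$. The adversary draws its points from that set.

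*(ii)* For smaller $K$, interactions between inserted points matter. The adversary now shifts its points by about $\sqrt\Lambda$ in a random direction. A second-moment calculation shows that no accurate estimator correlates with this direction enough to undo the shift.

Appendix B.2 gives the proof. ∎

For $d=k=\sqrt n$, the optimal sensitivity is $\Theta(\eta\sqrt{\ln n})$, while the earlier lower bound is $\Omega(\eta)$. The logarithm fades as $\eta$ approaches $\sqrt{d/n}$. In bounded dimension it is absent, which is why the median does not reveal it.

### 3.2. The Case of Polynomial-Time Estimators

**Upper bounds.** The definition of $f_m$ ranges over all directions. Replacing it with efficiently checkable conditions introduces the term $\Gamma$.

**Theorem 3.3.** *There is an absolute $\eta_0>0$ such that, for $d\le n$ and $\eta\le\eta_0$, a $C$-accurate polynomial-time estimator satisfies*
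$$\operatorname{sen}_k(f)\lesssim\big(\sqrt{\eta d/n}+\eta+\Gamma\big)\sqrt{\ln n}.$$

*Proof sketch.* For $k\le\sqrt n$, we discard long vectors and pairs with a large inner product. Any $k$ surviving vectors then have a sum of norm $\tilde O(\sqrt{kd}+kd^{1/4})$. For $k>\sqrt n$, we use spectral reweighting. Appendix C gives the proof. ∎

## 4. Computational Gap

The estimator of Theorem 3.3 recovers $\bar X$. A lower bound must also cover estimators that aim at other statistics. The following lemma converts any of them into one that recovers $\bar X$.

**Lemma 4.1.** *Suppose $\operatorname{err}(f)\le\alpha$ and $\operatorname{sen}_k(f)\le s$. For all integers $J,N\ge1$ and every $\sigma>0$, there is a randomized estimator $F$, using $2JN$ calls to $f$ and polynomial additional time, such that for every $\mu$,*
$$\mathbb E_\mu\sup_{Y\sim_kX}\|F(Y)-\bar X\|\le2Js+2J\alpha\Big(\frac1{\sqrt N}+2^{-J}+\frac{\|\mu\|}\sigma\Big)+\frac\alpha\sigma\sqrt{\frac dn}.$$

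When $\alpha$ and $\|\mu\|$ are polynomially bounded, a logarithmic $J$ and polynomial $N,\sigma$ make all terms but the first negligible. We combine this with the bipartite planted clique conjecture, used by Brennan & Bresler (2020).

**Assumption 4.2.** Let $n$ and $d$ be polynomially related, $k_0=o(\sqrt n)$ and $\ell=o(\sqrt d)$. No polynomial-time test distinguishes, with error tending to zero, a uniform matrix in $\{0,1\}^{n\times d}$ from one in which a uniformly chosen $k_0\times\ell$ submatrix has been set to one.

**Theorem 4.3.** *Fix $c>0$ and efficiently computable sequences $n^c\le d\le n$ and $1\le k\le n/8$. Under Assumption 4.2, no polynomial-time estimator has both*
$$\operatorname{err}(f)\le n^{O(1)}\qquad\text{and}\qquad\operatorname{sen}_k(f)=O(\Gamma/\ln^3n).$$

*Proof sketch.* We map the uniform matrix to a clean Gaussian sample. Planting the submatrix changes at most $k$ rows and moves the empirical mean by $\tilde\Omega(\Gamma)$. Comparing $F(Y)$ with $\bar Y$ then detects the submatrix. Appendix D proves the lemma and the theorem. ∎

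Theorems 3.2, 3.3 and 4.3 determine the polynomial-time rate up to logarithms. For $d=k=\sqrt n$, it exceeds the unrestricted rate by a factor $\tilde\Theta(n^{1/8})$.

**Why does a different target statistic not help?** An estimator that follows $\mu$ under translations has, after symmetrization, $\bar X$ as its linear Hermite component. This component can be extracted by running the estimator on noisy copies of the input. The noise acts on each row separately, so it creates no new corrupted rows. The extraction therefore inherits the estimator's low sensitivity.

## 5. Related Work

The closest work is Iverson et al. (2026). The problem and the lower-bound terms $\eta$ and $\sqrt{\eta d/n}$ are theirs. We include short proofs of these two terms for our first-moment formulation.

Chen et al. (2026) study robust recovery of the empirical mean as a step toward private Bayesian estimation. They give efficient algorithms and low-degree evidence for a computational gap. We claim no novelty for the spectral branch of Theorem 3.3, which is close to their results and uses standard filtering (Diakonikolas & Kane, 2023). Inner-product conditions also appear in robust mean testing (Canonne et al., 2023). Our hardness result applies to every accurate estimator, whatever statistic it targets.

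Estimating a mean through trimmed projections follows Lugosi & Mendelson (2021). Our first attack is a finite-sample version of the influence-function analysis of Hampel (1974). The second uses hidden-direction mixtures, as in Diakonikolas et al. (2017). Approximating the linear component by a signed combination of noise operators is a device from Pisier's (1980) bound on the $K$-convexity constant. Spreading a planted submatrix over many rows with a nearly orthogonal map follows Brennan & Bresler (2020).

## 6. Conclusion

The optimal empirical sensitivity of Gaussian mean estimation is $\Theta(\Psi)$. It contains a logarithm that is capped by the dimension and vanishes once the corruption level reaches the sampling error. Under bipartite planted clique, efficient estimators can be polynomially more sensitive.

**Practical implications.** Trimming in proportion to the number of corrupted points can be too little. Our analysis calls for trimming of order $\min\{n,k+k^2/d\}$. Also, accepting a polynomially larger estimation error does not remove the computational barrier.

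**Future work.** It remains to *(i)* determine the logarithmic factors for efficient estimators, *(ii)* attain $\Psi$ without knowing $k$, and *(iii)* treat unknown covariance and regression.

## Organization of the appendix

- Appendix A collects standard facts and a symmetrization lemma.
- Appendix B proves Theorems 3.1 and 3.2.
- Appendix C proves Theorem 3.3.
- Appendix D proves Lemma 4.1 and Theorem 4.3.

## A. Gaussian Facts and Symmetrization

Below, $Z$ is an $n\times d$ standard Gaussian matrix. We use three standard facts.

**(G1)** If $\xi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le e^{t^2L^2/2}$ for all $t$. Hence $\|\xi-\mathbb E\xi\|_{L^q}\lesssim L\sqrt q$. The maximum of $N$ such centered variables has expectation at most $L\sqrt{2\ln N}$.

**(G2)** For an $a\times b$ standard Gaussian matrix $G$, with probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\big|\|Gv\|-\sqrt a\big|\le\sqrt b+t$.

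**(G3)** If $U:\mathbb R^n\to\mathbb R$ is positively homogeneous and subadditive, with $U(x)\le L\|x\|$, then
$$\mathbb E\sup_{\|v\|=1}|U(Zv)-\mathbb EU(Zv)|\lesssim L\sqrt d.$$
This is Schechtman's deviation inequality (Vershynin, 2018, Theorem 11.1.5).

The next lemma is a quantitative form of Hunt–Stein averaging.

**Lemma A.1.** *Suppose $\operatorname{err}(f)\le\alpha$ and $\operatorname{sen}_k(f)\le s$, both finite. Let $\pi$ be a uniform permutation of the rows and $z\sim N(0,\sigma^2I_d)$. Set*
$$g(x)=\mathbb E[f(\pi x+z)-z],\qquad b(\mu)=\mathbb E_\mu g(X)-\mu.$$
*Then $g$ is symmetric in the rows, $\operatorname{err}(g)\le\alpha$ and $\operatorname{sen}_k(g)\le s$. Moreover,*
$$\|b(w)-b(0)\|\le\|g(Z+w)-w-g(Z)\|_{L^2}\le\alpha\|w\|/\sigma,\tag{1}$$
*and there is a matrix $B$ with $\|B\|_{\rm op}\le\alpha/\sigma$ such that*
$$\mathbb E[g(Z)Z_i^\top]=(I+B)/n\quad\text{for every }i.\tag{2}$$

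*Proof.* Given $\pi$ and $z$, the sample $\pi X+z$ is clean with mean $\mu+z$. The map $x\mapsto\pi x+z$ also preserves $\sim_k$. Thus the expectation defining $g$ converges absolutely at almost every $x$ and at all its $k$-neighbors. Set $g=0$ wherever it does not converge absolutely. Jensen's inequality gives the bounds on error and sensitivity.

Let $\varphi_\sigma$ be the density of $z$. Then
$$g(Z+w)-w-g(Z)=\int\mathbb E[f(\pi Z+u)-u\mid Z]\,\big(\varphi_\sigma(u-w)-\varphi_\sigma(u)\big)\,du.$$
The conditional expectation has $L^2$ norm at most $\alpha$. The two densities have $L^1$ distance at most $\|w\|/\sigma$. Minkowski's and Jensen's inequalities give (1).

Finally, differentiating $\mathbb E_\mu g$ at zero gives $\sum_i\mathbb E[g(Z)Z_i^\top]=I+\nabla b(0)$. Symmetry and (1) give (2). ∎

## B. Deferred Proofs from Section 3.1

### B.1. Proof of Theorem 3.1

Fix $2k\le m\le n/4$ and $q\ge2$. The definition of $f_m$ and the triangle inequality give
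$$\|f_m(Y)-\bar X\|\le2\sup_{\|v\|=1}|\operatorname{tm}_m(Yv)-\langle\bar X,v\rangle|.\tag{3}$$
The right side is unchanged when $X$ and $Y$ are translated together, so we take $\mu=0$.

***(i) Effect of the modified rows.*** Let $j=m-k\ge m/2$ and $M=\max_{|I|=j}\|\sum_{i\in I}X_i\|$. Each norm in this maximum is $\sqrt j$-Lipschitz with mean at most $\sqrt{jd}$. By (G1),
$$\|M\|_{L^q}\lesssim\sqrt{m(d+q)}+m\sqrt{\ln(en/m)}.$$

Write $x=Xv$ and $y=Yv$. Their order statistics satisfy $y_{(i)}\le x_{(i+k)}$. Summing over $m<i\le n-m$ and telescoping,
$$(n-2m)\big(\operatorname{tm}_m(y)-\operatorname{tm}_m(x)\big)\le k\big(x_{(n-j)}-x_{(j+1)}\big)\le2kM/j.$$
The last step compares the two order statistics with the averages of the top and bottom $j$ entries. Applying the same bound to $-v$, and using $k\le m$, we obtain
$$\Big\|\sup_{Y\sim_kX,\ \|v\|=1}|\operatorname{tm}_m(Yv)-\operatorname{tm}_m(Xv)|\Big\|_{L^q}\lesssim\eta\Big(\sqrt{\frac{d+q}m}+\sqrt{\ln\frac{en}m}\Big).\tag{4}$$

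***(ii) Effect of trimming clean data.*** Let $U(x)$ be the sum of the $m$ largest entries of $x$. Then
$$\operatorname{tm}_m(x)-\bar x=\frac{2m\bar x-U(x)+U(-x)}{n-2m}.$$
The function $U$ satisfies (G3) with $L=\sqrt m$, and $\mathbb EU(Xv)$ is the same for all unit $v$. The supremum in (G3) is $\sqrt m$-Lipschitz in $X$. Also, $\|\bar X\|_{L^q}\lesssim\sqrt{(d+q)/n}$. Facts (G1) and (G3) therefore give
$$\Big\|\sup_{\|v\|=1}|\operatorname{tm}_m(Xv)-\langle\bar X,v\rangle|\Big\|_{L^q}\lesssim\frac{\sqrt{m(d+q)}}n.\tag{5}$$

***(iii) Conclusion.*** By (3) with $Y=X$ and (5), $f_m$ is $C$-accurate. By (3)–(5),
$$\|S_k(f_m,X)\|_{L^q}\lesssim\frac{\sqrt{m(d+q)}}n+\eta\sqrt{\ln\frac{en}m}.\tag{6}$$
The stated choice of $m$ satisfies $\sqrt{md}\lesssim\sqrt{kd}+k$ and $n/m\le\max\{8,K\}$. With $q=2$, the bound becomes $C(\sqrt{\eta d/n}+\eta\sqrt{\ln(e+K)})$.

For $f_{\rm cw}$, apply (4) and (5) to each coordinate, with $d=1$ and $m=\lfloor n/4\rfloor$. Minkowski's inequality in $L^{q/2}$ yields
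$$\|S_k(f_{\rm cw},X)\|_{L^q}\lesssim\eta\sqrt{qd},\qquad\|f_{\rm cw}(X)-\mu\|_{L^q}\lesssim\sqrt{qd/n}.\tag{7}$$
This covers the case $\Lambda=d$. ∎

### B.2. Proof of Theorem 3.2

Assume $s=\operatorname{sen}_k(f)$ is finite. Put $\alpha=A\sqrt{d/n}=A\eta\sqrt K$, and take $g$ from Lemma A.1 with $\sigma=4\alpha$. In particular, $\operatorname{tr}(I+B)\ge3d/4$.

***(i) The term $\sqrt{\eta d/n}$.*** Obtain $Z'$ by resampling the first $k$ rows of $Z$, and let $W=\sum_{i\le k}Z_i$. Since $W$ is centered and independent of $Z'$, (2) gives
$$\frac{3kd}{4n}\le\mathbb E\langle g(Z)-g(Z'),W\rangle\le\mathbb ES_k(g,Z')\,\mathbb E\|W\|\le s\sqrt{kd}.$$
Thus $s\ge\frac34\sqrt{\eta d/n}$. It remains to prove $s\gtrsim_A\eta\sqrt\Lambda$.

***(ii) The case $K\ge(10^5A^5d)^4$.*** Define the influence function
$$\psi(x)=n\big(\mathbb E[g(Z)\mid Z_1=x]-\mathbb Eg(Z)\big).$$
Orthogonality in the Hoeffding decomposition gives $\mathbb E\|\psi(Z_1)\|^2\le n\alpha^2=A^2d$. By (2), $\mathbb E\langle\psi(Z_1),Z_1\rangle\ge d/2$.

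Let $p_0=\mathbb P(\|\psi(Z_1)\|\ge\sqrt d/4)$. Hölder's inequality and $\mathbb E\|Z_1\|^4\le3d^2$ give
$$d/2\le d/4+Ad\,(3p_0)^{1/4},\qquad\text{so}\qquad p_0\ge1/(768A^4).$$

Set $\Delta^2=\min\{d,(\ln K)/8\}\ge1$. For $G\sim N(0,I_d)$, consider the event that $\Delta\le G_1\le\Delta+1$ and $\sum_{j>1}G_j^2\le2d$. Its probability is at least $e^{-2\Delta^2}/6$, and on it $G_1/\|G\|\ge\Delta/\sqrt{6d}$. By rotation invariance and averaging over directions, there is a unit vector $v$ for which the set
$$\mathcal E=\{x:\langle\psi(x),v\rangle\ge\Delta/10\}$$
has Gaussian measure
$$p\ge\frac{e^{-2\Delta^2}}{4608A^4}\ge\frac{K^{-1/4}}{4608A^4}.$$

Let $Q$ be the standard Gaussian conditioned on $\mathcal E$. Write its density relative to the standard Gaussian as $1+h$, so that $\mathbb Eh=0$ and $\mathbb Eh^2\le1/p$. Obtain $Y$ by replacing the first $k$ rows of $Z$ with independent draws from $Q$.

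Let $u=\langle g,v\rangle$, and let $u_j$ be its degenerate Hoeffding kernel of order $j$. Then $u_1=\langle\psi,v\rangle/n$ and $\sum_{j\ge1}\binom nj\|u_j\|_{L^2}^2\le\alpha^2$. Expanding the density $\prod_{i\le k}(1+h(Z_i))$ gives
$$s\ge\mathbb Eu(Y)-\mathbb Eu(Z)=\sum_{j=1}^k\binom kj\langle u_j,h^{\otimes j}\rangle_{L^2}.$$
The term $j=1$ is at least $\eta\Delta/10$.

For the remaining terms, note that $\binom kj^2/\binom nj\le(k^2/n)^j/j!$ and $k^2/(np)=d/(Kp)\le1$. By Cauchy–Schwarz, their sum has absolute value at most
$$\alpha\Big(\sum_{j\ge2}\frac{(k^2/(np))^j}{j!}\Big)^{1/2}\le\frac{\alpha k^2}{np}=\frac{\eta Ad}{p\sqrt K}\le\frac{4608A^5d}{K^{1/4}}\,\eta\le\frac\eta{20}.$$
Hence $s\ge\eta\Delta/20\gtrsim\eta\sqrt\Lambda$.

***(iii) Preliminary reductions when $K<(10^5A^5d)^4$.*** In this case $\Lambda\lesssim_A\ln(2d)$. Put $\delta=e^{-k/6}$. A Chernoff bound gives $\mathbb P(\operatorname{Bin}(n,\eta/2)>k)\le\delta$. We may assume
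$$(2A\sqrt K+1)\sqrt\delta\le1/12.\tag{8}$$
Indeed, otherwise $k\lesssim_A\ln(2d)$, so $k\Lambda\lesssim_Ad$ and step (i) suffices.

Couple clean samples with means $0$ and $\eta e_1$, row by row, so that each row differs with probability at most $\eta/2$. By (1), Cauchy–Schwarz and (8),
$$3\eta/4\le s+(2\alpha+\eta)\sqrt\delta\le s+\eta/12.$$
Thus $s\ge\eta/2$. This finishes the proof if $\min\{K,d/(400A^2)\}\le e$, since then $\Lambda\lesssim_A1$.

In the remaining case, set
$$\Delta^2=\ln\min\{K,\ d/(400A^2)\}\ge1.$$
We have $\Lambda\lesssim_A\Delta^2$, so it suffices to show $s\ge\eta\Delta/8$.

***(iv) The hidden direction.*** Let $\epsilon=\eta/2$. Draw a uniform unit vector $v$ and independent variables $\zeta_i\sim\operatorname{Bernoulli}(\epsilon)$. Define
$$X_i=Z_i-\epsilon\Delta v,\qquad Y_i=X_i+\zeta_i\Delta v=Z_i+a_iv,\qquad a_i=\Delta(\zeta_i-\epsilon).$$
Given $v$, the sample $X$ is clean. Also, $Y\sim_kX$ except with probability $\delta$.

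Let $L_v$ be the density of $Y$ given $v$, relative to the law of $Z$. We first bound
$$V=\mathbb E_Z\|\mathbb E_v[vL_v(Z)]\|^2.$$
Let $\rho=\langle v,v'\rangle$, where $v'$ is an independent copy of $v$. Gaussian integration gives
$$\mathbb E_Z[L_vL_{v'}]=\big(\mathbb E_{a_1,a_2}e^{a_1a_2\rho}\big)^n=\Big(1+\sum_{j\ge2}\frac{(\mathbb Ea_1^j)^2}{j!}\rho^j\Big)^n.$$
There is no linear term because $\mathbb Ea_1=0$.

For $j\ge2$ we have $|\mathbb Ea_1^j|\le\epsilon\Delta^j$. The last power series is therefore dominated, coefficient by coefficient, by $e^{H(\rho)}$, where
$$H(\rho)=n\epsilon^2\sum_{j\ge2}(\Delta^2\rho)^j/j!.$$
All moments of $\rho$ are nonnegative, so $V\le\mathbb E[\rho e^{H(\rho)}]$.

Let $D=n\epsilon^2e^{\Delta^2}$. Since $e^{\Delta^2}\le K$, we have $D\le d/4$. The even and odd parts of $H$ satisfy $H_{\rm e}+|H_{\rm o}|\le D\rho^2$ and $|H_{\rm o}|\le D|\rho|^3$. The variable $\rho$ is symmetric, and its even moments are at most those of $N(0,1/d)$. Using $|\sinh x|\le|x|e^{|x|}$,
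$$V\le\mathbb E[\rho e^{H_{\rm e}}\sinh H_{\rm o}]\le D\,\mathbb E[\rho^4e^{D\rho^2}]\le\frac{3D}{d^2}\Big(1-\frac{2D}d\Big)^{-5/2}\le\frac{17D}{d^2}.$$

Put $\beta=\alpha+\epsilon\Delta$ and $R=\beta/\sqrt\delta$. Let $\tilde g$ be the projection of $g$ onto the ball of radius $R$ around zero. Cauchy–Schwarz and $e^{\Delta^2}\le d/(400A^2)$ give
$$|\mathbb E\langle\tilde g(Y),v\rangle|\le\alpha\sqrt V\le\sqrt{17}\,A\epsilon e^{\Delta^2/2}/\sqrt d\le\epsilon/4.$$

On the clean sample, (1) and $\mathbb Ev=0$ give $\mathbb E\langle g(X),v\rangle\le-\frac34\epsilon\Delta$. Moreover, $\mathbb E\|g(X)\|^2\le\beta^2$, so $\mathbb E\|g(X)-\tilde g(X)\|\le\beta^2/R$. Projection is nonexpansive, and thus
$$s+2R\delta\ge\mathbb E\langle\tilde g(Y)-\tilde g(X),v\rangle\ge\tfrac34\epsilon\Delta-\tfrac14\epsilon-\beta^2/R.$$
It follows that $s\ge\epsilon\Delta/2-3\beta\sqrt\delta$. Finally, $\beta\le(2A\sqrt K+1)\epsilon\Delta$, so (8) gives $s\ge\epsilon\Delta/4=\eta\Delta/8$. ∎

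### B.3. High-Probability Sensitivity

If $d\ge\ln n$, then (6) with $q=4\ln(nd)$ and Markov's inequality give $S_k(f_m,X)\lesssim\Psi$ with probability at least $1-(nd)^{-4}$.

Conversely, suppose $f$ is $A$-accurate and, for every $\mu$, satisfies $S_k(f,X)\le s\le\Psi$ with that probability. Let $R=(nd)^2$, and let $\tilde f(Y)$ be the projection of $f(Y)$ onto the ball of radius $R$ around $f_{\rm cw}(Y)$. Put $\xi=\sup_{Y\sim_kX}\|f_{\rm cw}(Y)-\mu\|$. By (7), $\|\xi\|_{L^4}\lesssim\sqrt d$.

When $\xi\le R$, the projection does not increase the distance to $\mu$. Otherwise that distance is at most $2\xi$. Hence $\tilde f$ is $O(A)$-accurate.

Outside an event of probability $O_A(d/R^2)$, we have $S_k(f,X)\le s\le R/3$, $\|f(X)-\mu\|\le R/3$ and $\xi\le R/3$. Then $\tilde f=f$ on all $k$-neighbors of $X$. In all cases, $S_k(\tilde f,X)\le2R+2\xi$. Therefore $\operatorname{sen}_k(\tilde f)\le s+O_A(n^{-2})$. Since $\Psi\ge1/n$, Theorem 3.2 gives $s\gtrsim_A\Psi$ once $n$ is large enough in terms of $A$.

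## C. Deferred Proofs from Section 3.2

*Proof of Theorem 3.3.* We construct an estimator and an event for $X$, of probability at least $1-n^{-12}$, on which $f(X)=\bar X$ and
$$\sup_{Y\sim_kX}\|f(Y)-\bar X\|\lesssim\big(\sqrt{\eta d/n}+\eta+\Gamma\big)\sqrt{\ln n}.\tag{9}$$
Let $c_0=f_{\rm cw}(Y)$, and let $\mathcal B$ be the set of modified rows. By (7), the event can include
$$\|\bar X-\mu\|+\sup_{Y\sim_kX}\|c_0-\mu\|\lesssim\big(\eta\sqrt d+\sqrt{d/n}\big)\sqrt{\ln n}.\tag{10}$$

***(i) The case $k\le\sqrt n$.*** The right side of (10) is $O(\sqrt{\ln n})$. By Gaussian tail bounds, the event can also include, for all $i\ne j$,
$$\|X_i-\mu\|\lesssim\sqrt{d\ln n},\qquad|\langle X_i-\mu,X_j-\mu\rangle|\lesssim\sqrt d\ln n.$$
Consequently, for every $Y\sim_kX$,
$$\|X_i-c_0\|^2\le Cd\ln n,\qquad|\langle X_i-c_0,X_j-c_0\rangle|\le C\sqrt d\ln n.\tag{11}$$

The algorithm deletes each row of $Y$ that violates the first condition in (11). It then repeatedly deletes both rows of any remaining pair that violates the second. Each deletion contains a modified row, so at most $2k$ rows are lost. With $I$ the surviving set, it outputs
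$$f(Y)=c_0+\frac1n\sum_{i\in I}(Y_i-c_0).$$
On clean input nothing is deleted, and the output is $\bar X$. In general,
$$n(f(Y)-\bar X)=\sum_{i\in I\cap\mathcal B}(Y_i-c_0)-\sum_{i\notin I\setminus\mathcal B}(X_i-c_0).$$
Each sum has at most $3k$ vectors, which obey (11). Its squared norm is therefore $O((kd+k^2\sqrt d)\ln n)$. This proves (9).

***(ii) The case $k>\sqrt n$.*** Set $\nu=C(\sqrt{nd}+k)\ln n$. The centered scatter matrix is Wishart with $n-1$ degrees of freedom. By (G2) and a union bound over sets $I$ of at most $2k$ rows, the event can include, for all unit $v$ and all such $I$,
$$\Big|\sum_{i=1}^n\langle X_i-\bar X,v\rangle^2-n\Big|\le\nu,\qquad\sum_{i\in I}\langle X_i-\bar X,v\rangle^2\le\nu.\tag{12}$$

Consider any center $c$, with $r=\|c-\bar X\|$. Suppose that $w\in[0,1]^n$ satisfies $\sum_i(1-w_i)\le k$ and
$$\lambda_{\max}\Big(\sum_iw_i(Y_i-c)(Y_i-c)^\top\Big)\le n+2\nu+nr^2.\tag{13}$$
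We claim that $c^+=c+\frac1n\sum_iw_i(Y_i-c)$ satisfies
$$\|c^+-\bar X\|\le r/2+C\sqrt{k\nu}/n.\tag{14}$$

Let $u_i=1-w_i\mathbf 1\{i\notin\mathcal B\}$, so that $u\in[0,1]^n$ and $\sum_iu_i\le2k$. By (12) and convexity, every unit $v$ satisfies
$$Q:=\sum_iu_i\langle X_i-c,v\rangle^2\le2\nu+4kr^2.$$
Since $\sum_i\langle X_i-c,v\rangle^2\ge n-\nu$, inequality (13) implies
$$\sum_{i\in\mathcal B}w_i\langle Y_i-c,v\rangle^2\le3\nu+nr^2+Q.$$
Now $n(c^+-\bar X)=\sum_{i\in\mathcal B}w_i(Y_i-c)-\sum_iu_i(X_i-c)$. Cauchy–Schwarz bounds its inner product with $v$ by $C\sqrt{k\nu}+C\sqrt{kn}\,r$. This gives (14) for small enough $\eta_0$.

The algorithm first checks whether the centered scatter matrix of $Y$ has norm at most $n+\nu$. If so, it outputs $\bar Y$. Clean input passes this check. For any input that passes, (14) with $c=c^+=\bar Y$ and $w\equiv1$ gives $\|\bar Y-\bar X\|\lesssim\sqrt{k\nu}/n$.

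Otherwise, the algorithm starts at $c_0$ and repeats the update $c\leftarrow c^+$ for $C\ln n$ rounds. In each round it minimizes the left side of (13) over the allowed weights, to additive accuracy $\nu$. This is a semidefinite program. The weights $w_i=\mathbf 1\{i\notin\mathcal B\}$ have value at most $n+\nu+nr^2$, so the computed weights satisfy (13). By (10) and (14), the final distance to $\bar X$ is $O(\sqrt{k\nu}/n)$. This proves (9).

***(iii) The exceptional event.*** In both cases, project the output onto the ball of radius $Cn$ around $c_0$. On the good event this ball contains $\bar X$, so (9) and $f(X)=\bar X$ are preserved. By (7), the left side of (9) now has $L^4$ norm $O(n)$. The exceptional event therefore contributes $O(n^{-2})$ to its $L^2$ norm. Both accuracy and the sensitivity bound follow. ∎

## D. Deferred Proofs from Section 4

### D.1. Proof of Lemma 4.1

***(i) Extracting a linear term.*** For $1\le j\le2J$, let
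$$\theta_j=\frac{(2j-1)\pi}{2J},\qquad\lambda_j=\frac1{4J\sin^2(\theta_j/2)}.$$
The interpolation formula of Riesz (1914) states that $\sum_j\lambda_j=J$, and that every trigonometric polynomial $P$ of degree at most $J$ satisfies
$$P'(0)=\sum_j(-1)^{j+1}\lambda_jP(\theta_j).$$
Set $\rho_j=\frac12\sin\theta_j$ and $c_j=2(-1)^{j+1}\lambda_j$. Applying the formula to powers of $\frac12\sin\theta$ gives
$$\sum_j|c_j|=2J,\qquad\sum_jc_j\rho_j^i=\mathbf 1\{i=1\}\quad(0\le i\le J).\tag{15}$$
For $i>J$, the second sum has absolute value at most $2J2^{-J}$.

***(ii) The estimator.*** Draw a standard Gaussian matrix $G$, a uniform row permutation $\pi$, and $z\sim N(0,\sigma^2I_d)$. Let $F(Y)$ be the average of $N$ independent copies of
$$\xi(Y)=\sum_jc_j\Big[f\Big(\pi\big(\rho_jY+\sqrt{1-\rho_j^2}\,G\big)+z\Big)-z\Big].$$
When $Y=X$, the $j$th argument of $f$ is, given $\pi$ and $z$, a clean sample with mean $\rho_j\mu+z$. Replacing $X$ by $Y\sim_kX$ changes at most $k$ of its rows. Hence
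$$\mathbb E\sup_{Y\sim_kX}\|F(Y)-F(X)\|\le2Js.\tag{16}$$
By (15), we also have $\|\xi(X)-\mu\|_{L^2}\le2J\alpha$. The copies are independent given $X$, so
$$\|F(X)-\mathbb E[\xi(X)\mid X]\|_{L^2}\le2J\alpha/\sqrt N.\tag{17}$$

***(iii) Its value on clean data.*** Write $X=Z+\mu$, take $g$ from Lemma A.1, and let $g_w(x)=g(x+w)-w$. The Ornstein–Uhlenbeck operator is
$$T_\rho h(x)=\mathbb Eh\big(\rho x+\sqrt{1-\rho^2}\,G\big).$$
It multiplies the degree-$i$ Hermite component by $\rho^i$, and is thus an $L^2$ contraction. We have
$$\mathbb E[\xi(X)\mid X]=\mu+\sum_jc_jT_{\rho_j}g_{\rho_j\mu}(Z).$$
By (1), replacing every $g_{\rho_j\mu}$ with $g$ costs at most $2J\alpha\|\mu\|/\sigma$ in $L^2$.

By (15) and orthogonality, $\sum_jc_jT_{\rho_j}g$ is within $2J2^{-J}\alpha$ of the degree-one component of $g$. By (2), that component is $(I+B)\bar Z$, and $\|B\bar Z\|_{L^2}\le(\alpha/\sigma)\sqrt{d/n}$. Since $\mu+\bar Z=\bar X$, adding these errors to (16) and (17) proves the lemma. ∎

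### D.2. Proof of Theorem 4.3

Suppose such an estimator $f$ exists. For large $n$, set
$$k_0=\min\{k,\lfloor\sqrt n/\ln n\rfloor\},\quad\ell=\lfloor\sqrt d/\ln n\rfloor,\quad t=\lfloor k/k_0\rfloor,\quad\kappa=4\sqrt{t\ln n}.$$
Let $M$ be an instance of the problem in Assumption 4.2. Let $M^0$ be the uniform matrix before planting, so that $M=M^0$ under the null hypothesis.

***(i) From bits to Gaussians.*** Draw a standard Gaussian matrix $G$, and put
$$Z_{ij}=(2M^0_{ij}-1)|G_{ij}|,\qquad Z'_{ij}=(2M_{ij}-1)|G_{ij}|.$$
The matrix $Z$ is standard Gaussian, and the test can compute $Z'$.

Under planting, $Z'-Z$ is supported on the planted submatrix. Its $k_0\ell$ entries there are i.i.d. with mean $\sqrt{2/\pi}$ and bounded variance. As $\ell\to\infty$, their sum exceeds $k_0\ell/2$ with probability $1-o(1)$. On this event, Cauchy–Schwarz gives
$$\|\bar Z'-\bar Z\|\ge k_0\sqrt\ell/(2n).\tag{18}$$

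***(ii) Spreading the rows.*** Let $H$ be the sum of $t$ independent uniform $n\times n$ cyclic shift matrices. Its row and column sums equal $t$, and each column has at most $t$ nonzero entries. Define
$$W=\big(H-\tfrac tn\mathbf 1\mathbf 1^\top\big)/\kappa.$$
The Fourier basis diagonalizes $H$. At each nonzero frequency, the eigenvalue is a sum of $t$ independent centered complex numbers of modulus one. Hoeffding's inequality and a union bound give $\|W\|_{\rm op}\le1$ with probability at least $1-4n^{-3}$. Fix such an $H$. If the bound fails, the test answers arbitrarily.

With a fresh standard Gaussian matrix $G'$, set
$$X=HZ/\kappa+(I-WW^\top)^{1/2}G',\qquad Y=HZ'/\kappa+(I-WW^\top)^{1/2}G'.$$
We have $HZ/\kappa=WZ+\mathbf 1\mu^\top$, where $\mu=t\bar Z/\kappa$. Since $W\mathbf 1=0$, the matrix $WZ$ is independent of $\mu$. Given $\mu$, the sample $X$ is therefore clean with mean $\mu$. Moreover, $\mathbb E\|\mu\|\le\sqrt n$.

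The test can compute $Y$, which differs from $X$ in at most $tk_0\le k$ rows. Under the null, $Y=X$. Under planting, $\bar Y-\bar X=(t/\kappa)(\bar Z'-\bar Z)$. By (18), with probability $1-o(1)$,
$$\|\bar Y-\bar X\|\ge\tau:=\frac{tk_0\sqrt\ell}{2\kappa n}.$$
Since $tk_0\ge k/2$,
$$\tau\gtrsim\frac{\sqrt{kk_0\ell}}{n\sqrt{\ln n}}\gtrsim\frac\Gamma{(\ln n)^{3/2}}.$$

***(iii) The test.*** Apply Lemma 4.1 conditionally on $\mu$, with $J=O(\ln n)$ and sufficiently large polynomials $N$ and $\sigma$. Since $\Gamma\ge1/n$, under both hypotheses
$$\mathbb E\|F(Y)-\bar X\|\le O(\Gamma/\ln^2n)+n^{-2}=o(\tau).$$
Declare that a submatrix was planted when $\|F(Y)-\bar Y\|>\tau/2$. By Markov's inequality, both error probabilities tend to zero. The test runs in polynomial time, which contradicts Assumption 4.2. ∎
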